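# The $N^{-2/3}$ Rate of Stochastic Gradient Logistic Regression and Drift Removal by Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic gradient descent (SGD) is the standard tool for fitting a logistic model to streaming data. When the Hessian of the risk can have arbitrarily small eigenvalues, its known guarantee after $N$ samples is $O(N^{-1/2})$, whereas the same recursion attains $O(1/N)$ for least squares. This paper determines the true rate for the well-specified model with bounded features. We prove that averaged SGD attains $O(N^{-2/3})$ in any fixed dimension, with no condition number. We also prove that, already in dimension two, no stable step-size schedule does better with any of the usual averaging rules. The obstruction is a drift of the iterates away from the true model. We remove it by letting each sample participate only with a suitable probability. The resulting recursion has an exactly Gaussian invariant law centered at the true model, for every step-size, and the drift term in its risk bound is exponentially small.

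**Index Terms**—stochastic gradient descent, logistic regression, partial participation, long-term model, lower bounds

## I. Introduction

Logistic regression is used in classification, click prediction, and rating from pairwise comparisons. In these applications, the data often arrive as a stream and are processed once by stochastic gradient descent (SGD), usually with iterate averaging [1]. The features tend to be rare or strongly correlated, so the smallest eigenvalue $\lambda_{\min}$ of the Hessian is close to zero. Useful guarantees should therefore not depend on it.

For least squares, the situation is well understood. Bach and Moulines [2] showed that averaged SGD with a constant step-size has excess risk $O(1/N)$ after $N$ samples, whatever the value of $\lambda_{\min}$. For the logistic loss, they observed that the averaged iterates settle at the wrong point. The available bounds for SGD are $O(N^{-1/2})$ [3] and $O(1/(\lambda_{\min}N))$ [4]. Finer analyses of the bias and of the higher-order terms [5], [6] have constants that deteriorate as $\lambda_{\min}\to0$.

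Faster rates have been obtained by changing the algorithm or restricting the data. The two-stage Newton method of [2] depends on a kurtosis constant and on a curvature ratio that can be exponential in the norm of the model. The streaming methods of [7], [8] depend on condition numbers, and the analysis of [9] concerns Gaussian features. The improper predictors of [10], [11] avoid these restrictions, but maintain a matrix or solve batch problems. In the other direction, the lower bounds of [12] rely on misspecified data and on a comparator norm that grows with $N$. None of these results answers a basic question: *what is the worst-case rate of SGD itself on a logistic model of fixed norm and dimension?* To our knowledge, it was only known to lie between $1/N$ and $N^{-1/2}$.

We answer this question with ideas from the study of diffusion learning by Rizk, Yuan, and Sayed [13], which builds on [14], [15]. They represent partial participation by a random step-size that is either $\mu$ or zero. They show that the participation probabilities move the limit point, and they evaluate the fluctuations around that point through a linear *long-term model*. We use the long-term model to isolate the drift of SGD, in a way that needs no strong convexity. We then choose participation probabilities whose own drift cancels it. The contributions are as follows:

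- We prove that averaged SGD has excess risk $O\big((B^2R^2/N)^{2/3}+M/N\big)$ for suitably large $N$. Here $M$ is the dimension, $R$ bounds the features, $B$ bounds the true model, and the implied constant is universal.
- We prove a matching lower bound of order $(B^2R^2/N)^{2/3}$ in dimension two. It covers every deterministic step-size schedule in the stable range, combined with the last iterate or the usual averages.
- We construct a participation rule under which $\mathcal N(w^o,\mu I)$ is exactly invariant, where $w^o$ is the true model. This holds for every step-size and every sequence of features.
- We show that this rule replaces the drift term $\mu^2R^4$ in the risk bound by $e^{-1/(\mu R^2)}$. Both upper bounds are dimension-free. They reveal that SGD saturates when the Hessian spectrum decays faster than $j^{-2}$, while the new rule does not.

**Notation.** We write $\sigma(t)\triangleq1/(1+e^{-t})$, and $\mathbb I(\cdot)$ for an indicator. The symbol $\mathbb E_x$ denotes expectation over a fresh feature vector only. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

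## II. Problem Setup and Stochastic Gradient Learning

We observe independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^M\times\{-1,1\}$ under the following conditions.

**Assumption 1** (Bounded features). *It holds that $\|x\|\le R$ almost surely.*

**Assumption 2** (Logistic model). *There exists $w^o\in\mathbb R^M$ such that*
$$\mathbb P(y\mid x)=\sigma(y\,x^{\sf T}w^o).\tag{1}$$

The vector $w^o$ minimizes the risk
$$J(w)\triangleq\mathbb E\ln\big(1+e^{-y\,x^{\sf T}w}\big).\tag{2}$$
SGD starts from $w_0=0$ and iterates
$$w_i=w_{i-1}+\mu_i\,\sigma(-y_ix_i^{\sf T}w_{i-1})\,y_ix_i.\tag{3}$$
For a constant step-size $\mu$, the average $\bar w_N\triangleq\frac1N\sum_{i=0}^{N-1}w_i$ satisfies the classical bound [3]
$$\mathbb EJ(\bar w_N)-J(w^o)\le\frac{\|w^o\|^2}{2\mu N}+\frac{\mu R^2}{2}.\tag{4}$$

For a given feature $x$, let $p\triangleq\sigma(x^{\sf T}w^o)$, $h\triangleq p(1-p)$, and
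$$\ell_x(t)\triangleq\ln(1-p+pe^t)-pt.\tag{5}$$
Averaging (2) over the label shows that the excess risk is
$$\mathcal E(v)\triangleq J(w^o+v)-J(w^o)=\mathbb E_x\,\ell_x(x^{\sf T}v).\tag{6}$$
The Hessian at $w^o$ is $H\triangleq\mathbb E_x[hxx^{\sf T}]$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ may be arbitrarily small. Introduce the error $\tilde w_i\triangleq w_i-w^o$ and the label noise $\nu_i\triangleq\mathbb I(y_i=1)-p_i$. Then (3) becomes
$$\tilde w_i=\tilde w_{i-1}-\mu_i\,\ell_{x_i}'(x_i^{\sf T}\tilde w_{i-1})\,x_i+\mu_i\nu_ix_i.\tag{7}$$
Given $x_i$, the variable $\nu_i$ has mean zero and variance $h_i$. We drop the subscript of $\ell_x$ when no confusion can arise.

**Lemma 1** (Excess loss). *For every $x$ and every $t\in\mathbb R$,*
$$t\,\ell'(t)\ge\frac{ht^2}{1+|t|},\qquad\ell(t)\ge\frac{ht^2}{2+|t|}.\tag{8}$$
*Moreover, for $|a|\le4$ and $b\in\mathbb R$,*
$$\ell(a+b)\le C\big(ha^2+\ell(b)\big).\tag{9}$$

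*Proof:* See Appendix A. ∎

## III. Algorithm Development

This section motivates the algorithm. Its approximate calculations are not used in the proofs.

### A. Drift under full participation

The gradient noise in (7) has covariance $H$. For a small constant step-size, the iterates therefore fluctuate with covariance close to $(\mu/2)I$. Since $\ell'$ is not linear, these fluctuations add approximately
$$\frac\mu4\,\mathbb E_x\big[\sigma''(x^{\sf T}w^o)\|x\|^2x\big]$$
to the mean gradient. The iterates drift until this term is balanced, and averaging cannot undo the drift.

### B. Enabling partial sample participation

Following the activation model of [13], consider
$$w_i=w_{i-1}+\boldsymbol\mu_i\,y_ix_i,\qquad\boldsymbol\mu_i=\begin{cases}\mu,&\text{with probability }q_i,\\0,&\text{otherwise.}\end{cases}\tag{10}$$
An active sample takes a full perceptron step, and an inactive sample does nothing. As in [13], the probabilities weight the mean update and so determine the limit point.

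The choice $q_i=\sigma(-y_ix_i^{\sf T}w_{i-1})$ reproduces (3) in the mean. The random activation then doubles the noise covariance, so the fluctuations have covariance close to $\mu I$. This suggests $\mathcal N(w^o,\mu I)$ as the law to aim for.

### C. Drift correction through the activation probability

We evaluate the margin halfway along the proposed step:
$$q_i\triangleq\sigma\Big(-y_ix_i^{\sf T}w_{i-1}-\frac\mu2\|x_i\|^2\Big).\tag{11}$$
Consider two points $w$ and $w+\mu x$, and let $t=x^{\sf T}(w+\mu x/2)$. Given $x$, the move from the first to the second has probability $p\,\sigma(-t)$, and the move back has probability $(1-p)\sigma(t)$. Their ratio is $e^{x^{\sf T}w^o-t}$. This is exactly the ratio of the $\mathcal N(w^o,\mu I)$ densities at $w+\mu x$ and $w$. The label supplies the unknown factor $e^{x^{\sf T}w^o}$, and the activation supplies the rest.

> **Algorithm 1: Logistic Regression with Partial Sample Participation**
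>
> **Initialize** $w_0\sim\mathcal N(0,\mu I)$, independently of the data.
>
> **For** $i=1,\dots,N$:
> 1. Receive $(x_i,y_i)$ and declare it active with probability (11).
> 2. If it is active, set $w_i=w_{i-1}+\mu y_ix_i$. Otherwise, set $w_i=w_{i-1}$.
>
> **Return**
> $$\hat w_N\triangleq\frac1{2N}\sum_{i=1}^N(w_{i-1}+w_i).\tag{12}$$

Like SGD, the algorithm makes one pass and needs $O(M)$ memory and $O(M)$ operations per sample.

## IV. Relation with Existing Algorithms

**Perceptron and SGD.** With $q_i=\mathbb I(y_ix_i^{\sf T}w_{i-1}\le0)$, recursion (10) is the perceptron. Dropping the shift in (11) and replacing $\boldsymbol\mu_i$ by its mean gives (3), which is the familiar view of SGD as a soft perceptron [16].

**Local case-control sampling.** The method of [17] retains a sample with probability $\sigma(-yx^{\sf T}w)$ for a fixed pilot model $w$, and then fits a batch estimator. In Algorithm 1, the current iterate acts as the pilot.

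**Rating systems.** When $x$ is the difference of two coordinate vectors, recursion (3) is the Elo system, whose equilibrium is known to be biased [18]. The idea of adding a Metropolis-type correction to a rating update, so that its invariant law is known, appears in psychometrics [19], [20]. These works are the closest precedents of Theorem 1 below. The logistic acceptance probability goes back to Barker [21].

**Extrapolation.** Richardson–Romberg extrapolation [5] cancels the leading term of the bias by combining runs with different step-sizes. Algorithm 1 uses one run, and its Gaussian invariant law has no bias at any order.

## V. Stability Analysis

We begin with Algorithm 1, which is mean-square stable for every step-size.

**Theorem 1** (Exact invariant law). *Let $\mu>0$, let $x_1,x_2,\dots$ be any fixed vectors, and let the labels be independent and follow (1). Each step of (10)–(11) is reversible with respect to $\mathcal N(w^o,\mu I)$. In particular, if $w_0$ has this law, then so does every $w_i$. If instead $w_0\sim\mathcal N(0,\mu I)$, then for all $i$ and every matrix $0\preceq\Pi\preceq I$,*
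$$\mathbb E\,\tilde w_i^{\sf T}\Pi\tilde w_i\le2\|w^o\|^2+2\mu\operatorname{Tr}\Pi.\tag{13}$$

*Proof:* See Appendix B. ∎

For SGD with a constant step-size, we introduce the long-term model
$$z_i=(I-\mu h_ix_ix_i^{\sf T})z_{i-1}+\mu\nu_ix_i,\qquad z_0=0,\tag{14}$$
which is driven by the same data as (7). Each sample injects noise along the same direction in which it contracts the state. As a result, the moments of $z_i$ can be bounded without reference to the spectrum of $H$.

**Lemma 2** (Long-term model stability). *Under Assumptions 1 and 2, if $\mu R^2\le1$ and $\|v\|\le1/(\mu R)$, then for all $i$,*
$$\mathbb E\,e^{v^{\sf T}z_i}\le e^{\mu\|v\|^2}.\tag{15}$$

*Proof:* See Appendix C. ∎

In [13], [14], the linearization error is evaluated along the true iterates, whose fourth moments are controlled through strong convexity. We evaluate it along $z_i$ instead, where Lemma 2 applies. The monotonicity of $\ell'$ then controls the remaining difference. From now on, the results on constant step-size SGD assume
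$$N\ge2,\qquad\mu R^2\le\frac1{32\ln N}.\tag{16}$$

**Theorem 2** (Approximation error). *Under Assumptions 1 and 2 and condition (16), recursions (7) and (14) satisfy*
$$\frac1N\sum_{i=0}^{N-1}\mathbb E\,\mathcal E(\tilde w_i-z_i)\le C\Big(\frac{\|w^o\|^2}{\mu N}+\mu^2R^4\Big).\tag{17}$$

*Proof:* See Appendix D. ∎

## VI. Performance Analysis

### A. Upper bound for SGD

The first result replaces the term $\mu R^2$ in (4) by its square, at the cost of a statistical term.

**Theorem 3** (Excess risk of SGD). *Under Assumptions 1 and 2 and condition (16),*
$$\mathbb EJ(\bar w_N)-J(w^o)\le C\Big(\frac{\|w^o\|^2}{\mu N}+\frac1N\sum_{j=1}^M\min\{1,\mu N\lambda_j\}+\mu^2R^4\Big).\tag{18}$$

*Proof:* See Appendix E. ∎

### B. Lower bound for SGD

One might hope to escape the trade-off in (18) by taking large steps first and small steps later. We show that this does not help.

Consider (3) with any deterministic step-sizes $0\le\mu_i\le8/R^2$. This is the classical stable range, since the loss is $R^2/4$-smooth. Let the output be $w_\alpha\triangleq\sum_{i=0}^N\alpha_iw_i$, where the weights are deterministic, nonnegative, and sum to one. With $\Gamma_i\triangleq\sum_{j\le i}\mu_j$, we call the scheme *admissible* if
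$$\sum_{i=0}^N\alpha_i\Gamma_i\ge\frac{\Gamma_N}4.\tag{19}$$
This condition excludes outputs that concentrate on the beginning of the run. It holds for:

- the last iterate, with any schedule;
- weights proportional to the step-sizes, with any schedule, since $\sum_i\mu_i\Gamma_i\ge\Gamma_N^2/2$;
- nonincreasing step-sizes with nondecreasing weights, such as uniform or tail averaging, since $\Gamma_i\ge i\Gamma_N/N$;
- the average $\bar w_N$ of Theorem 3.

**Theorem 4** (Lower bound). *Let $M\ge2$ and $16\le B^2R^2\le N$. For every admissible scheme, there is a distribution satisfying Assumptions 1 and 2, with $\|w^o\|\le B$, such that*
$$\mathbb EJ(w_\alpha)-J(w^o)\ge c\Big(\frac{B^2R^2}N\Big)^{2/3}.\tag{20}$$

*Proof:* See Appendix F. ∎

The proof uses two distributions. If $\Gamma_N$ is small, SGD fails to learn a rare feature. If $\Gamma_N$ is large, the fluctuations of one coordinate push a second, weakly observed coordinate steadily in one direction, and later small steps are too slow to bring it back.

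**Corollary 1** (Worst-case rate of SGD). *Let $16\le B^2R^2\le N/(32\ln N)^3$ and $2\le M\le(B^4R^4N)^{1/3}$. Over the distributions of Theorem 4, the smallest worst-case excess risk of an admissible scheme is of order $(B^2R^2/N)^{2/3}$. It is attained by $\bar w_N$ with $\mu R^2=(B^2R^2/N)^{1/3}$.*

*Proof:* This step-size satisfies (16), and each term in (18) is then at most $(B^2R^2/N)^{2/3}$. Theorem 4 gives the converse. ∎

### C. Excess risk under partial participation

**Theorem 5** (Excess risk of Algorithm 1). *Under Assumptions 1 and 2, for all $N\ge1$ and $\mu R^2\le1/2$,*
$$\mathbb EJ(\hat w_N)-J(w^o)\le C\Big(\frac{\|w^o\|^2}{\mu N}+\frac{\ln\det(I+\mu NH)}N+e^{-1/(\mu R^2)}\Big).\tag{21}$$

*Proof:* See Appendix G. ∎

For $N\ge3$ and $\mu R^2=1/(2\ln N)$, the bound is $O\big((M+R^2\|w^o\|^2)\ln N/N\big)$. This choice requires no knowledge of $w^o$. The barrier in Theorem 4 is therefore not caused by the single pass or by the scalar step-size.

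**Remark 1** (Influence of the spectrum). Fix $B$ and $R$, and suppose that $\lambda_j\le R^2j^{-\gamma}$ for some $\gamma>1$, in arbitrary dimension. Comparison with an integral gives $\ln\det(I+\mu NH)=O((\mu R^2N)^{1/\gamma})$, and the sum in (18) obeys the same bound. Take $\mu R^2=\frac12N^{-1/(\gamma+1)}$. Algorithm 1 then attains $O(N^{-\gamma/(\gamma+1)})$ for every $\gamma$, which is the rate known for regularized empirical risk minimization [22]. By Theorem 3, SGD attains this rate when $\gamma\le2$. When $\gamma>2$, no admissible scheme attains it, because the distributions in Appendix F satisfy the decay condition for large $N$.

**Remark 2** (Lattice features). If the features lie in a lattice, Algorithm 1 stays in one coset of the scaled lattice, and its invariant law is not unique. The proof of Theorem 5 does not require uniqueness or mixing. The lattice effect is absorbed in the last term of (21).

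## VII. Conclusion

We have shown that the worst-case rate of SGD for well-specified logistic regression is $N^{-2/3}$ in fixed dimension. The rate results from a balance between slow learning of rare features and a drift caused by the fluctuations of the iterates. Partial sample participation removes the drift and yields an exactly Gaussian invariant law. The upper bounds rely on Assumption 2, and the constants have not been optimized. The lower bound does not cover data-dependent step-sizes or extrapolation with negative weights.

Replacing $(x,w,\mu)$ by $(x/\theta,\theta w,\theta^2\mu)$ for any $\theta>0$ preserves all statements. We therefore take $R=1$ in the appendices, except in Appendix F.

## Appendix A: Proof of Lemma 1

We have $\ell'(t)=\sigma(x^{\sf T}w^o+t)-p$. Hence $\ell(0)=\ell'(0)=0$, $\ell''(0)=h$, $|\ell'|\le1$, and $0<\ell''\le1/4$. The self-concordance property $|\ell'''|\le\ell''$, used in [2], [4], gives
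$$e^{-|a|}\ell''(t)\le\ell''(t+a)\le e^{|a|}\ell''(t).\tag{22}$$
Integrating $\ell''(t)\ge he^{-|t|}$ yields
$$|\ell'(t)|\ge h(1-e^{-|t|}),\qquad\ell(t)\ge h(e^{-|t|}-1+|t|).$$
Now (8) follows from $\frac{2-t}{2+t}\le e^{-t}\le\frac1{1+t}$ for $t\ge0$.

For $|a|\le4$, Taylor's formula and (22) give
$$\ell(a+b)=\ell(a)+\ell'(a)b+\int_0^b(b-t)\ell''(a+t)\,dt\le e^4\Big(\frac{ha^2}2+h|a||b|+\ell(b)\Big).$$
If $|b|\le|a|$, then $h|a||b|\le ha^2$. Otherwise $|a|\le\min\{|b|,4\}\le6|b|/(2+|b|)$, so $h|a||b|\le6\ell(b)$ by (8). This proves (9).

## Appendix B: Proof of Theorem 1

Fix $x$, and write
$$s\triangleq\mu\|x\|^2,\qquad u\triangleq x^{\sf T}\tilde w,\qquad\kappa(m)\triangleq\frac h{1-p+pe^m}.$$
One step maps $\tilde w$ to $\tilde w+\mu\xi x$, where $\xi\in\{-1,0,1\}$. By (1) and (11), the probabilities of $\xi=1$ and $\xi=-1$ are
$$\begin{aligned}r_+(u)&=p\,\sigma(-x^{\sf T}w^o-u-s/2)=\kappa(u+s/2),\\r_-(u)&=(1-p)\,\sigma(x^{\sf T}w^o+u-s/2)=e^{u-s/2}\kappa(u-s/2).\end{aligned}\tag{23}$$
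Let $\pi$ be the $\mathcal N(0,\mu I)$ density. Since $\pi(\tilde w+\mu x)=e^{-u-s/2}\pi(\tilde w)$, we obtain
$$\pi(\tilde w)\,r_+(u)=\pi(\tilde w+\mu x)\,r_-(u+s).\tag{24}$$
Translations preserve Lebesgue measure, so (24) proves reversibility and hence invariance.

Let $\mathbb P^o$ be the law of the whole trajectory when $\tilde w_0\sim\pi$, and let $\mathbb P$ be its law when $w_0\sim\mathcal N(0,\mu I)$. The two differ only in the initial distribution. Their relative entropy is therefore
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^o)=K\triangleq\frac{\|w^o\|^2}{2\mu},$$
whether the features are fixed or random. The Donsker–Varadhan inequality states that, for every $\mathbb P$-integrable function $X$ of the trajectory,
$$\mathbb EX\le K+\ln\mathbb E^oe^X.\tag{25}$$
Take $X=\tilde w_i^{\sf T}\Pi\tilde w_i/(4\mu)$. By invariance,
$$\ln\mathbb E^oe^X=-\tfrac12\ln\det(I-\Pi/2)\le\tfrac12\operatorname{Tr}\Pi,$$
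and (13) follows.

## Appendix C: Proof of Lemma 2

We use induction on $i$; the case $i=0$ is trivial. Let $t=x_i^{\sf T}v$ and $v'=(I-\mu h_ix_ix_i^{\sf T})v$. Then
$$v^{\sf T}z_i=v'^{\sf T}z_{i-1}+\mu t\nu_i,\qquad\|v'\|^2\le\|v\|^2-\mu h_it^2.$$
We have $|\mu t\nu_i|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence $\mathbb E[e^{\mu t\nu_i}\mid x_i]\le e^{\mu^2h_it^2}$. The vector $z_{i-1}$ is independent of $(x_i,y_i)$, and $\|v'\|\le1/\mu$. The induction hypothesis gives
$$\mathbb E[e^{v^{\sf T}z_i}\mid x_i]\le e^{\mu\|v'\|^2+\mu^2h_it^2}\le e^{\mu\|v\|^2},$$
which proves (15).

We record three consequences. Let $\zeta=x^{\sf T}z_i$, with $x$ independent of $z_i$. Expanding (15) at $v=0$, and using $\mathbb E\cosh(\zeta/\sqrt\mu)\le e$, we get
$$\mathbb Ez_iz_i^{\sf T}\preceq2\mu I,\qquad\mathbb E\zeta^4\le24e\,\mu^2.\tag{26}$$
Under (16), we have $1/(4\mu)\ge4$. For $|\zeta|>1/2$, it follows that $4\zeta^2\le e^{4(|\zeta|-1/2)}\le e^{(|\zeta|-1/2)/(4\mu)}$. Applying (15) and $N\le e^{1/(32\mu)}$ gives
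$$N\,\mathbb E\big[\zeta^2\,\mathbb I(|\zeta|>\tfrac12)\big]\le\tfrac N2e^{-1/(16\mu)}\le\tfrac12e^{-1/(32\mu)}\le16\mu.\tag{27}$$

## Appendix D: Proof of Theorem 2

Let $\Delta_i\triangleq\tilde w_i-z_i$, so that $\Delta_0=-w^o$. At step $i$, write $\delta=x_i^{\sf T}\Delta_{i-1}$ and $\zeta=x_i^{\sf T}z_{i-1}$. Subtracting (14) from (7) gives
$$\Delta_i=\Delta_{i-1}-\mu(D+r)x_i,\qquad D\triangleq\ell'(\zeta+\delta)-\ell'(\zeta),\qquad r\triangleq\ell'(\zeta)-h\zeta.$$
Since $0<\ell''\le1/4$ and $|\ell'''|\le1/4$, we always have
$$0\le D^2\le D\delta/4,\qquad|r|\le\min\{|\zeta|/4,\ \zeta^2/8\}.$$

Suppose first that $|\zeta|\le1/2$. By (22), $D\delta\ge\frac12\delta\ell'(\delta)$ and $|r|\le h\zeta^2$. Young's inequality gives
$$|\delta|\zeta^2\le\frac{\delta^2}{8(1+|\delta|)}+2(1+|\delta|)\zeta^4\le\frac{\delta^2}{8(1+|\delta|)}+2\zeta^4+\frac{|\delta|\zeta^2}2.$$
Rearranging and using (8), we find
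$$|\delta r|\le\tfrac14\delta\ell'(\delta)+4h\zeta^4\le\tfrac12D\delta+\zeta^4.$$
Convexity also gives $\ell(\delta)\le\delta\ell'(\delta)\le2D\delta$.

For the other case, define $\beta\triangleq\|\Delta_{i-1}\|\,|\zeta|\,\mathbb I(|\zeta|>\frac12)$. If $|\zeta|>1/2$, then $|\delta r|\le\beta/4$ and $\ell(\delta)\le|\delta|\le2\beta$. In both cases,
$$|\delta r|\le\tfrac12D\delta+\zeta^4+\tfrac14\beta,\qquad\ell(\delta)\le2D\delta+2\beta.$$
Consequently,
$$\begin{aligned}\|\Delta_i\|^2-\|\Delta_{i-1}\|^2&\le-2\mu D\delta+2\mu|\delta r|+2\mu^2D^2+2\mu^2r^2\\&\le-\tfrac\mu2D\delta+3\mu\zeta^4+\tfrac\mu2\beta\\&\le-\tfrac\mu4\ell(\delta)+3\mu\zeta^4+\mu\beta.\end{aligned}$$
Moreover, $\mu\beta\le\frac1N\|\Delta_{i-1}\|^2+\frac{N\mu^2}4\zeta^2\,\mathbb I(|\zeta|>\frac12)$. Taking expectations and using (26) and (27), we obtain
$$\mathbb E\|\Delta_i\|^2+\frac\mu4\mathbb E\,\mathcal E(\Delta_{i-1})\le\Big(1+\frac1N\Big)\mathbb E\|\Delta_{i-1}\|^2+C\mu^3.\tag{28}$$
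It follows that $\mathbb E\|\Delta_i\|^2\le e(\|w^o\|^2+CN\mu^3)$ for $i\le N$. Summing (28) over $i=1,\dots,N$ now gives
$$\frac\mu4\sum_{i=0}^{N-1}\mathbb E\,\mathcal E(\Delta_i)\le C\big(\|w^o\|^2+N\mu^3\big),$$
which is (17).

## Appendix E: Proof of Theorem 3

Let $\bar z$ and $\bar\Delta$ be the averages of $z_i$ and $\Delta_i$ over $0\le i<N$. For a fresh feature $x$, put $a=x^{\sf T}\bar z$ and $b=x^{\sf T}\bar\Delta$. If $|a|\le4$, we apply (9). Otherwise, $\ell(a+b)\le\ell(b)+|a|\le\ell(b)+a^4$. Therefore,
$$\mathbb E\,\mathcal E(\bar z+\bar\Delta)\le C\big(\mathbb E\,\bar z^{\sf T}H\bar z+\mathbb E\,\mathcal E(\bar\Delta)+\mathbb Ea^4\big).$$
By Jensen's inequality, the second term is bounded by (17) and the third by (26).

For the first term, note that $\mathbb E[z_j\mid z_i]=(I-\mu H)^{j-i}z_i$ for $j\ge i$. The matrices $H(I-\mu H)^t$ are positive semidefinite, so (26) gives
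$$\mathbb E\,\bar z^{\sf T}H\bar z\le\frac{4\mu}N\sum_{t=0}^{N-1}\operatorname{Tr}\big[H(I-\mu H)^t\big]=\frac4N\sum_j\big(1-(1-\mu\lambda_j)^N\big).$$
Each summand on the right is at most $\min\{1,\mu N\lambda_j\}$, which proves (18).

## Appendix F: Proof of Theorem 4

We rescale so that $R=3$. Then $\mu_i\le1$ and $4/3\le B\le\sqrt N$. Write $\Gamma=\Gamma_N$, $Q_i=\sum_{j\le i}\mu_j^2$, and $\tau=(B^2/N)^{1/3}\le1$. We must exhibit an excess risk of at least $c\tau^2$. Unused coordinates are set to zero.

**Step 1: A rare feature.** In one dimension, let $w^o=B$. Let $x=1/B$ with probability $q=\min\{1,B^2/(2\Gamma)\}$, and $x=0$ otherwise. Recursion (3) gives $\mathbb E|w_i|\le q\Gamma/B\le B/2$, and hence $\mathbb E[w_\alpha/B-1]\le-1/2$. By Jensen's inequality and (8),
$$\mathbb EJ(w_\alpha)-J(w^o)\ge q\,\ell_{1/B}(-1/2)\ge c\min\{1,B^2/\Gamma\}.\tag{29}$$

**Step 2: A drifting coordinate.** Suppose that $\Gamma\ge1$, and put $\epsilon=\Gamma^{-1/2}$. Let $w^o=(\ln3,0)$, and let $x$ be equally likely to be
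$$\big(1,\,-\tfrac{24}{25}\epsilon\big)\qquad\text{or}\qquad(2,\ \epsilon).$$
The corresponding values of $p$ are $3/4$ and $9/10$. Write
$$w_i=(\theta_i,\ v_i/\epsilon),\qquad P_i=\sigma(\theta_i),\qquad\Phi_i=(P_i-\tfrac34)^2.$$
Since $|v_i-v_{i-1}|\le\mu_i/\Gamma$, we always have $|v_i|\le1$. Using $\sigma(2\theta_i)=P_i^2/(2P_i^2-2P_i+1)$, direct expansion gives
$$\varphi_i\triangleq\frac9{10}-\sigma(2\theta_i)-\frac{24}{25}\Big(\frac34-P_i\Big)=\frac{(48P_i+8)\,\Phi_i}{25(2P_i^2-2P_i+1)}\ge\frac{\Phi_i}4.\tag{30}$$
Let $\mathbb E_{i-1}$ denote conditional expectation given the first $i-1$ samples. As $\sigma$ is $1/4$-Lipschitz,
$$\mathbb E_{i-1}[v_i-v_{i-1}]=\frac{\mu_i}\Gamma\Big(\frac{\varphi_{i-1}}2+\rho_{i-1}\Big),\qquad|\rho_{i-1}|\le\frac{|v_{i-1}|}4.\tag{31}$$
Thus a deviation of $\theta_{i-1}$ in either direction pushes $v_i$ upward. Define
$$A_i=\frac12\sum_{j\le i}\mu_j\mathbb E\varphi_{j-1},\qquad U_i=\sum_{j\le i}\mu_j\mathbb E|v_{j-1}|,\qquad m_i=\max_{j\le i}\mathbb E|v_j|.$$
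The martingale part of $v_i$ has variance at most $Q_i/\Gamma^2$. Since $A_i$ and $Q_i$ are nondecreasing, (31) gives $m_i\le(A_i+\sqrt{Q_i})/\Gamma+m_i/4$. Therefore,
$$U_i\le\Gamma m_i\le2\big(A_i+\sqrt{Q_i}\big),\qquad\mathbb Ev_i\ge\frac{A_i-U_i/4}\Gamma\ge\frac{A_i-\sqrt{Q_i}}{2\Gamma}.\tag{32}$$

**Step 3: The first coordinate must fluctuate.** Write $d\theta=\theta_i-\theta_{i-1}$ and $dP=P_i-P_{i-1}$. Quantities without an index are taken at time $i-1$. We have
$$\Phi_i-\Phi=2(P-\tfrac34)\,dP+(dP)^2.$$
First, $|d\theta|\le2\mu_i$. Since $\sigma(2\theta)$ is a Lipschitz function of $P$, we also have $|\mathbb E_{i-1}d\theta|\le C\mu_i(\sqrt\Phi+|v|)$. Taylor's formula and $\Phi\le1$ give
$$2\sqrt\Phi\,|\mathbb E_{i-1}dP|\le C\mu_i(\Phi+|v|)+C\mu_i^2\sqrt\Phi.$$
Next, the conditional variance of $\mathbb I(y=1)$ is at least $9/100$ for both features, so $\mathbb E_{i-1}(d\theta)^2\ge\frac9{100}\mu_i^2$. If $\Phi\le1/100$, then $\theta$ and $\theta_i$ lie in $[-4,4]$, and $|dP|\ge\sigma'(4)|d\theta|$. In all cases, it follows that
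$$\mathbb E_{i-1}(dP)^2\ge c\mu_i^2(1-100\Phi).$$
We combine these bounds, apply Young's inequality to $C\mu_i^2\sqrt\Phi$, and use $\mu_i\le1$:
$$\mathbb E_{i-1}[\Phi_i-\Phi]\ge c\mu_i^2-C\mu_i(\Phi+|v|).$$
Summing, and using $\Phi_i\le1$, (30), and (32), we get $cQ_i\le1+C(A_i+\sqrt{Q_i})$. Another application of Young's inequality gives $A_i-\sqrt{Q_i}\ge cQ_i-C$. By (32),
$$\mathbb Ev_i\ge\frac{cQ_i-C}\Gamma,\qquad0\le i\le N.\tag{33}$$

**Step 4: Conclusion.** Write $w_\alpha=(\theta_\alpha,v_\alpha/\epsilon)$. We have $Q_i\ge\Gamma_i^2/N$. By Jensen's inequality and (19), $\sum_i\alpha_iQ_i\ge\Gamma^2/(16N)$. Hence, for universal constants $c_1$ and $C_1$,
$$\mathbb Ev_\alpha\ge c_1\frac\Gamma N-\frac{C_1}\Gamma.\tag{34}$$
At the two features, the values of $x^{\sf T}(w_\alpha-w^o)$ are
$$u_1=\theta_\alpha-\ln3-\tfrac{24}{25}v_\alpha,\qquad u_2=2(\theta_\alpha-\ln3)+v_\alpha.$$
Since $u_2-2u_1=\frac{73}{25}v_\alpha$, one of them has magnitude at least $|v_\alpha|/2$. By (8) and $|v_\alpha|\le1$, the excess risk is at least $cv_\alpha^2$.

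Fix $L=\max\{1,\sqrt{2C_1/c_1}\}$. If $\Gamma\le L\tau N$, then (29) is at least $c\tau^2$. Otherwise, $\Gamma>L\tau N\ge L\sqrt N$, and (34) gives $\mathbb Ev_\alpha\ge c_1\Gamma/(2N)\ge c\tau$. The expected excess risk is then at least $c(\mathbb Ev_\alpha)^2\ge c\tau^2$. This proves (20).

For Remark 1, note that $\lambda_1\le R^2/4$ in both cases. Moreover, $\lambda_2=0$ in the first case, and $\lambda_2\le\epsilon^2\le N^{-1/2}$ in the second.

## Appendix G: Proof of Theorem 5

The proof combines forward and backward martingales [23], the entropy method for reversible processes [24], and the method of mixtures [25]. We use the notation of Appendix B and put $\varepsilon=e^{-1/\mu}$, so that $s\le\mu\le1/2$.

Let $\chi(u)$ be the projection of $u$ onto $[-4,4]$. For any function $f$, define
$$\langle f\rangle\triangleq\frac1{2N}\sum_{i=1}^N\big(f(\tilde w_{i-1})+f(\tilde w_i)\big).$$
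With $\hat v\triangleq\hat w_N-w^o$, we split the error into a bounded part and a tail part:
$$x^{\sf T}\hat v=a(x)+b(x),\qquad a(x)\triangleq\langle\chi(x^{\sf T}\tilde w)\rangle,\qquad b(x)\triangleq\langle x^{\sf T}\tilde w-\chi(x^{\sf T}\tilde w)\rangle.$$
By (9),
$$\mathcal E(\hat v)\le C\big(\mathbb E_x[ha^2]+\mathbb E_x\ell(b)\big).\tag{35}$$

**Step 1: Forward and backward inequalities.** Let $g(x,m)$ be measurable, with $|g|\le C(1+|m|)$. Write $g_\pm=g(x,u\pm s/2)$, where $u=x^{\sf T}\tilde w$, and define
$$G\triangleq\sum_{i=1}^N\xi_i\,g\Big(x_i,\ x_i^{\sf T}\frac{\tilde w_{i-1}+\tilde w_i}2\Big),$$
$$V(\tilde w)\triangleq\mathbb E_x\big[r_+(u)(e^{g_+}-1)+r_-(u)(e^{-g_-}-1)\big].$$
Given the past, the exponential of the $i$-th term of $G$ has mean $1+V(\tilde w_{i-1})\le e^{V(\tilde w_{i-1})}$. Hence
$$\mathbb E^o\exp\Big(G-\sum_{i=0}^{N-1}V(\tilde w_i)\Big)\le1.\tag{36}$$
By (24) and the exchangeability of the features, $\mathbb P^o$ is invariant under the time reversal
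$$(\tilde w_i,x_i,\xi_i)\mapsto(\tilde w_{N-i},\,x_{N+1-i},\,-\xi_{N+1-i}).$$
This reversal maps $G$ to $-G$. Therefore,
$$\mathbb E^o\exp\Big(-G-\sum_{i=1}^NV(\tilde w_i)\Big)\le1.\tag{37}$$
The Cauchy–Schwarz inequality applied to (36) and (37) yields
$$\mathbb E^oe^{-N\langle V\rangle}\le1.\tag{38}$$

**Step 2: The tail part.** Take
$$g(m)=\frac\mu2\ln\big(1+e^{(m-3)/\mu}\big).$$
This function is positive and increasing, and $(\ln g)'\le1/\mu$. Put $m=u-s/2$. Then $g_-\le g_+\le e\,g_-$. Since $\kappa$ is decreasing, (23) gives $r_+\le e^{-m}r_-$.

If $m\ge2$, then $g_+\le\frac14+\frac{m-2}2$, so
$$r_+g_+e^{g_+}\le e^{1/4-m/2}\,r_-g_-\le\tfrac12r_-g_-.$$
Since $(1-e^{-t})/t$ is decreasing, this also implies $r_+(e^{g_+}-1)\le r_-(1-e^{-g_-})$. If $m<2$, then $g_+\le\frac{e\mu}2\varepsilon\le\varepsilon$. The two cases together give
$$r_-g_--r_+g_+\ge\tfrac12r_-g_--\varepsilon,\qquad V\le2\varepsilon.$$
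The conditional mean of the $i$-th term of $-G$ is $\mathbb E_x[r_-g_--r_+g_+]$, evaluated at $\tilde w_{i-1}$. We extend the trajectory by one fictitious step and apply (25) to (37) with horizon $N+1$. This yields
$$\frac12\sum_{i=0}^N\mathbb E\,\mathbb E_x[r_-g_-]\Big|_{\tilde w=\tilde w_i}\le K+3(N+1)\varepsilon.\tag{39}$$
If $u>4$ and $t=u-4$, then $g_-\ge(m-3)/2\ge t/2$. In addition,
$$r_-\ge(1-p)\,\sigma(x^{\sf T}w^o+t)\ge\sigma(x^{\sf T}w^o+t)-p=\ell'(t).$$
Hence $r_-g_-\ge\frac12t\ell'(t)\ge\frac12\ell(t)$, and (39) controls the contribution of $u>4$ to $\ell(u-\chi(u))$.

Replacing every $(x,y)$ by $(-x,-y)$ preserves both the model and the iterates, and $\ell_{-x}(-t)=\ell_x(t)$. The same bound therefore holds for $u<-4$. By Jensen's inequality,
$$\mathbb E\,\mathbb E_x\ell(b)\le C\Big(\frac KN+\varepsilon\Big).\tag{40}$$

**Step 3: A difference equation.** For each $s\in(0,1/2]$, we construct a function $k$ such that
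$$0\le k(m)\le6\min\{1,e^{-m}\},\tag{41}$$
$$\big|e^{u-s/2}k(u-s/2)-k(u+s/2)-\chi(u)\big|\le Ce^{-1/s}\quad\text{for all }u.\tag{42}$$
Let $\omega(t)=e^{-t^2/(2s)}$ and $f=\chi\omega$. Define
$$T(m)=\sum_{j\ge0}f\big(|m|+s/2+js\big),\qquad k(m)=\frac{T(m)}{\omega(m-s/2)}.$$
The identity $\omega(t-s)=e^{t-s/2}\omega(t)$ implies
$$(t-s/2)\,\omega(t)\le\omega(t-s)-\omega(t).\tag{43}$$
The term $j=0$ in $T(m)$ is at most $4\omega(|m|+s/2)$. In the other terms, the argument $t$ is at least $3s/2$, so $\chi(t)\le\frac32(t-s/2)$. By (43), their sum is at most $\frac32\omega(|m|+s/2)$. This proves (41).

Next,
$$\omega(u)\big[e^{u-s/2}k(u-s/2)-k(u+s/2)\big]=T(u-s/2)-T(u+s/2).$$
Since $f$ is odd, the right-hand side equals $f(u)$ when $|u|\ge s/2$. When $|u|<s/2$, it equals $f(u)-\sum_{j\in\mathbb Z}f(u+js)$, and in that range $\omega(u)\ge e^{-1/16}$. It remains to bound this lattice sum.

By (43), replacing $f(t)$ with $t\omega(t)$ changes the sum by at most $2\omega(4-s)\le2e^{-1/s}$. By Poisson summation,
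$$\Big|\sum_{j\in\mathbb Z}(u+js)\,\omega(u+js)\Big|\le\frac{(2\pi)^{3/2}}{\sqrt s}\sum_{n\in\mathbb Z}|n|\,e^{-2\pi^2n^2/s}\le Ce^{-1/s}.$$
This proves (42).

**Step 4: The bounded part.** Let $\psi(x)$ be a fixed function with $|\psi|\le4$ and $\psi(0)=0$. Put $\eta=1/144$ and choose
$$g(x,m)=\eta\,\psi(x)\,k(m)\,(1-p+pe^m),$$
where $k$ corresponds to $s=\mu\|x\|^2$, and $g(0,m)=0$. By (41), $|g|\le6\eta|\psi|\le1$. By (23),
$$r_+g_+=\eta h\psi\,k(u+s/2),\qquad r_-g_-=\eta h\psi\,e^{u-s/2}k(u-s/2).$$
In particular, $r_\pm g_\pm^2\le36\eta^2h\psi^2$. Using $e^t-1\le t+t^2$ for $|t|\le1$, together with (42), we find
$$-V(\tilde w)\ge\eta\,\mathbb E_x\Big[h\psi\,\chi(x^{\sf T}\tilde w)-\tfrac12h\psi^2\Big]-C\varepsilon.$$
Since $2\psi a-\psi^2=a^2-(\psi-a)^2$, inequality (38) gives
$$\mathbb E^o\exp\Big(\frac{\eta N}2\,\mathbb E_x\big[ha^2-h(\psi-a)^2\big]\Big)\le e^{CN\varepsilon}.\tag{44}$$

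Now take $\psi(x)=\chi(x^{\sf T}v)$ for a fixed vector $v$. Since $\chi$ is $1$-Lipschitz and $\chi(a)=a$,
$$|\psi-a|\le|x^{\sf T}(v-\hat v)|+\min\{|b|,8\}.$$
By (8), $h\min\{|b|,8\}^2\le10\,\ell(b)$. Hence
$$\frac\eta2\,\mathbb E_x\big[h(\psi-a)^2\big]\le\frac12(v-\hat v)^{\sf T}H(v-\hat v)+\mathbb E_x\ell(b).$$
We substitute this bound into (44) and integrate over $v\sim\mathcal N(0,\mu I)$. Define
$$\Lambda\triangleq\ln\det(I+\mu NH),\qquad\Pi\triangleq\mu NH(I+\mu NH)^{-1}.$$
The Gaussian integral is
$$\mathbb E_v\exp\Big(-\frac N2(v-\hat v)^{\sf T}H(v-\hat v)\Big)=\exp\Big(-\frac\Lambda2-\frac{\hat v^{\sf T}\Pi\hat v}{2\mu}\Big).$$
Fubini's theorem and (25) now yield
$$\frac{\eta N}2\,\mathbb E\,\mathbb E_x[ha^2]\le K+N\,\mathbb E\,\mathbb E_x\ell(b)+\frac\Lambda2+\frac{\mathbb E\,\hat v^{\sf T}\Pi\hat v}{2\mu}+CN\varepsilon.$$
By Jensen's inequality and (13), the fourth term on the right is at most $2K+\operatorname{Tr}\Pi\le2K+\Lambda$. Together with (40), this gives
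$$\mathbb E\,\mathbb E_x[ha^2]\le C\Big(\frac{K+\Lambda}N+\varepsilon\Big).$$
Substituting this bound and (40) into (35) proves (21).
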